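# Sample Complexity of Trainable Canonical Calibration in Multi-Label Classification with Copula Structured Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical calibration requires the labels of a multi-label problem to have the predicted means given the entire score vector. We ask how well it can be trained from $N=K^d$ examples with $K$ labels, when the per-label Brier risk may exceed that of a given predictor by at most a fixed $\varepsilon\in(0,1/4)$. We restrict only the copula of the scores, leaving their marginals and the labels arbitrary. As $K\to\infty$, the best worst-case squared calibration error per label lies between $cq^d/d$ and $Cq^d$, where $c,C$ depend only on $\varepsilon$. The base is $q=1-4\varepsilon$ for independent scores and for the class of monotone one-factor copulas. It is $q=\cos(2\pi\varepsilon)$ for the classes of Gaussian and Student $t$ copulas. With an unrestricted copula, a small constant error takes $e^{\Theta(K)}$ examples. The lower bounds apply to every training method, even if the law of the scores is known and each label is already calibrated. The upper bounds use randomized predictors and are not computationally efficient. The Gaussian one rests on a sharp inequality for isotonic regression under noise.

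## 1 INTRODUCTION

A multi-label classifier reports one probability for each of $K$ labels, and a user usually reads these probabilities together. Calibrating each label separately does not justify this, because one score can reveal the error in another. Canonical calibration closes the gap by conditioning on the whole score vector.

Panda and Garain (2025) proposed to train for this property. They model the labels and scores jointly by a parametric copula, Gaussian in their experiments, with nonparametric marginals. They then minimize risk subject to a bound $B$ on the calibration error, and they suggest a nonparametric copula as a next step. This raises two questions. How small can $B$ be made with a given sample? How much of the copula assumption can be removed?

We keep only the part of the assumption that concerns the scores, and let the labels depend on the scores in any way. The answer then has three regimes.

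| Class of score copulas | Optimal squared calibration error per label as $K\to\infty$ |
|---|---|
| Independence; monotone one-factor | $(1-4\varepsilon)^d$ from $K^d$ examples, up to a factor $O_\varepsilon(d)$ |
| Gaussian; Gaussian scale mixtures | $\cos^d(2\pi\varepsilon)$ from $K^d$ examples, up to a factor $O_\varepsilon(d)$ |
| Unrestricted | at least a constant from $e^{cK}$ examples |

**The Role of Forgetting:** A predictor can become calibrated by discarding information that it cannot learn to use. Suppose two independent reconstructions of the latent input from its output have correlation $q$. Then label interactions of order $d$ are damped by $q^d$, while $K^d$ examples suffice to learn only the lower orders. The copula determines how small $q$ can be made within the risk budget.

Our contributions are the following. **1.** We prove lower bounds for all training methods, with an explicit base $q$. **2.** We attain the same base with randomized predictors, without knowing the marginals or the member of the copula family. **3.** We show that Gaussian noise of angle $\alpha$ raises the risk of isotonic regression by at most $\alpha/2\pi$, for arbitrary binary labels. **4.** We show that the Gaussian lower bound needs only correlations of order $\sqrt{\log K/K}$, and that the exponential one holds even if every set of $cK$ scores is independent.

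## 2 RELATED WORK

**Copula Modeling:** Liu (2019) used copulas for multi-label prediction, and Panda and Garain (2025) used them for calibration. Their analysis assumes a parametric joint law of labels and scores, and gives no lower bound. Our bounds do not contradict it, since our labels are unrestricted. Our one-factor class draws on the frailty models of Marshall and Olkin (1988) and the factor copulas of Krupskii and Joe (2013).

**Calibration:** Popordanoska et al. (2022) introduced a trainable estimator of multi-class canonical calibration error. Gopalan et al. (2024) showed that auditing canonical calibration takes exponentially many samples, and gave polynomial algorithms for a weaker notion. Hu and Vadhan (2025) proved an exponential circuit lower bound for calibrated multiaccuracy. The closest positive result is due to Bairaktari and Nguyen (2025). They recalibrate with polynomially many samples and little loss of accuracy, but for a weaker error that discounts light bins. Peng (2025) obtains full online calibration in polynomially many rounds at fixed error, without preserving the accuracy of a given predictor. We know of no earlier bound that determines the polynomial degree when both requirements are imposed.

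**Techniques:** Learning noise-smoothed functions by low-degree regression goes back to Klivans et al. (2004). Perturbing scores to make calibration estimable appears in Ciosek et al. (2026). Counting the possible label sequences is a classical lower-bound device (Benedek and Itai, 1991). Our isotonic inequality uses the semigroup method and gradient bound of Bakry and Ledoux (1996).

## 3 PRELIMINARIES

Let $(h,y)\in[0,1]^K\times\{0,1\}^K$ be the scores of a fixed model and the labels. We write $|a|$ for the Euclidean norm and $\|a\|^2=|a|^2/K$. The standard normal distribution function and density are $\Phi$ and $\phi$.

**Definition 1** (Recalibrator). A recalibrator maps $h$, possibly using fresh randomness, to $g\in[0,1]^K$. Its risk and calibration error are
$$\mathrm{Risk}(g)=E\|y-g\|^2,\qquad CE(g)^2=E\big\|E[y\mid g]-g\big\|^2 .$$
Thus $CE$ is the $L^2$ canonical calibration error divided by $\sqrt K$. We call $h$ *marginally calibrated* if $E[y_j\mid h_j]=h_j$ for every $j$.

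**Definition 2** (Attainable error). A learner maps $N$ independent copies of $(h,y)$ and a random seed to a recalibrator. For a class $\mathcal P$ of laws, $\mathcal B_{\mathcal P}(K,N,\varepsilon)$ is the infimum of the $B$ for which some learner achieves
$$\mathrm{Risk}(g)\le \mathrm{Risk}(h)+\varepsilon\quad\text{and}\quad CE(g)\le B \tag{1}$$
with probability at least $2/3$ under every law in $\mathcal P$.

The ideal recalibrator $E[y\mid h]$ satisfies (1) with $\varepsilon=B=0$, so the obstacle is purely statistical. Throughout, $\varepsilon\in(0,1/4)$ is fixed. Larger budgets are uninteresting, since the constant $E[y]$ is calibrated and has risk at most $1/4$.

**Definition 3** (Copula classes). None of the following classes restricts the law of $y$ given $h$.

- $\mathcal P_{\rm ind}$: the scores are independent.
- $\mathcal P_{\rm fac}$: the scores are independent given a real variable $V$, and each map $v\mapsto P(h_j\le t\mid V=v)$ is monotone.
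- $\mathcal P_{\rm Gau}$: $h_j=f_j(W_j)$, where each $f_j$ is nondecreasing and $W\sim N(0,R)$ for some correlation matrix $R$.
- $\mathcal P_{\rm mix}$: $h_j=f_j(VW_j)$, with $f_j,W$ as above and $V>0$ independent of $W$.

The class $\mathcal P_{\rm fac}$ contains $\mathcal P_{\rm ind}$, the one-factor Gaussian copulas and the Archimedean copulas with completely monotone generator. The class $\mathcal P_{\rm mix}$ contains $\mathcal P_{\rm Gau}$ and the Student $t$ copulas. We set
$$q(t)=1-4t\ \ \text{for the first two classes},\qquad q(t)=\cos(2\pi t)\ \ \text{for the last two}.$$
Both functions are $2\pi$-Lipschitz. We abbreviate $q=q(\varepsilon)$.

We use four known results, in which $C_0$ is an absolute constant.

**Theorem 1** (Known tools).

(a) *(Yatracos, 1985; Devroye and Lugosi, 2001.) Given a finite list $\mathcal Q$ of laws on a finite set and $n$ draws from $\mu$, one can select $Q\in\mathcal Q$ with*
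$$E\,\mathrm{TV}(Q,\mu)\le3\min_{Q'\in\mathcal Q}\mathrm{TV}(Q',\mu)+C_0\sqrt{\log(2|\mathcal Q|)/n}.$$

(b) *(Anthony and Bartlett, 1999.) Take a $D$-dimensional space of functions and clip its members to $[0,1]$. For responses in $[0,1]$ and $n\ge2$ examples, a $1/n$-approximate least squares fit in this class has expected risk within $C_0\sqrt{D\log n/n}$ of the best member.*

(c) *(Boucheron et al., 2013.) If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\lambda^2$ and $P(F\le EF-t)\le e^{-t^2/2\lambda^2}$ for $t>0$.*

(d) *(Plan and Vershynin, 2014.) Fix $\gamma\in(0,1)$. Let $v_1,\dots,v_n$ be independent and uniform on $S^{m-1}$, with $n\ge C_0\gamma^{-6}m$. With probability tending to one as $n\to\infty$, for all $\omega,\omega'\in S^{m-1}$ the fraction of hyperplanes $v_j^\perp$ separating them is within $\gamma$ of $\arccos\langle\omega,\omega'\rangle/\pi$.*

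## 4 METHODOLOGY

### 4.1 Constructing a Finite Model of the Scores

Let $L=\lceil\log K\rceil$ and $s_j=\lceil Lh_j\rceil/L$. Then $\mathrm{Risk}(s)\le\mathrm{Risk}(h)+2/L$.

A *model* $Q$ consists of a random index $Z$ taking at most $K^3+1$ values, unit vectors $a_1,\dots,a_K\in\mathbb R^K$, and numbers $F_{jk}(z)\in[0,1]$. It generates rounded scores by
$$s_j=\frac1L\sum_{k=0}^{L-1}\mathbf 1\{\Phi(\langle a_j,G\rangle)>F_{jk}(Z)\}, \tag{2}$$
where $G\sim N(0,I_K)$ is independent of $Z$. For $\mathcal P_{\rm fac}$ we always take the $a_j$ to be the standard basis.

Lemma 1 below provides a short list of models. The learner uses half of its sample to select one of them by Theorem 1(a).

### 4.2 Noise and Regression

Given a score vector, we draw $(Z,G)$ from its conditional law given $s$ under $Q$. If $Q(s)=0$ we use a fixed arbitrary value. For a parameter $\rho\in(0,1)$, we then form a noisy summary $X$ and a function space $\mathcal V$.

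- For $\mathcal P_{\rm fac}$, $X$ consists of $Z$ and a copy of $s$ whose coordinates are erased independently with probability $1-\rho$. The space $\mathcal V$ is spanned by functions of $Z$ and at most $\ell$ of these coordinates.
- For $\mathcal P_{\rm mix}$, $X=(Z,\sqrt\rho\,G+\sqrt{1-\rho}\,\xi)$ with fresh $\xi\sim N(0,I_K)$. The space $\mathcal V$ consists of polynomials of degree at most $\ell$ in the second component, with coefficients depending on $Z$.

For fixed $\ell$ and large $K$, we have $\dim\mathcal V\le K^{\ell+4}$ in both cases. On the second half of the sample, we regress each label on $X$ by clipped least squares over $\mathcal V$. The recalibrator draws $X$ from $h$ and returns the fitted values.

### 4.3 Constructing Hard Label Distributions

For the lower bounds, $h$ is a function of a latent variable $x$. We choose a feature vector $\psi=\psi(x)\in\mathbb R^M$ with
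$$|\psi|\le1,\qquad E\psi\psi^\top\preceq I/M .$$
We also choose a set $J$ of *hard* labels. For $j\in J$, the score $h_j$ lies in $[1/4,3/4]$ and is independent of $\psi$. The other labels are called *anchors*.

For parameters $\theta_j\in\mathbb R^M$, put
$$u_j(x)=\tfrac18\big(\sin\langle\theta_j,\psi\rangle-E\sin\langle\theta_j,\psi\rangle\big)\quad(j\in J),$$
and put $u_j=0$ for the anchors. Given $x$, the labels are independent Bernoulli variables with means $h_j+u_j$. For every $\theta$ the predictor $h$ is marginally calibrated, and its law does not depend on $\theta$.

For a fixed recalibrator, let $x,x'$ be conditionally independent draws of the latent variable given the output $g$. Let $x''$ be an independent copy of $x$. Writing $\psi'=\psi(x')$, define
$$\kappa(x,x')=e^{-(|\psi|^2+|\psi'|^2)/2}\sinh\langle\psi,\psi'\rangle .$$

## 5 UPPER AND LOWER BOUNDS ON $\mathcal B_{\mathcal P}$

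All proofs are in the appendix. We begin with the two ingredients of the upper bound.

**Lemma 1.** *For each of $\mathcal P_{\rm fac}$ and $\mathcal P_{\rm mix}$ there is a list $\mathcal Q$ of models with $\log|\mathcal Q|=O(K^5\log K)$. For every member of the class, the law of $s$ is within total variation distance $O(1/K)$ of some model in the list.*

**Lemma 2** (Isotonic risk under noise). *Let $W\sim N(0,1)$ and $y\in\{0,1\}$ have any joint law, and let $\xi\sim N(0,1)$ be independent of both. For $\alpha\in(0,\pi/2)$, put $X=\sqrt{\cos\alpha}\,W+\sqrt{1-\cos\alpha}\,\xi$. Then*
$$\inf_{f\ \rm nondecreasing}E(y-f(X))^2\le\inf_{f\ \rm nondecreasing}E(y-f(W))^2+\frac{\alpha}{2\pi}.$$
*Equality holds for $y=\mathbf 1\{W>0\}$.*

The regression function of $y$ need not be monotone in Lemma 2. This lets us treat uncalibrated scores and condition on the mixture component without losing the constant.

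**Theorem 2.** *There is $C=C(\varepsilon)$ such that, for $\mathcal P=\mathcal P_{\rm fac}$ or $\mathcal P_{\rm mix}$ and every integer $d\ge1$,*
$$\limsup_{K\to\infty}\mathcal B_{\mathcal P}(K,K^d,\varepsilon)^2\le Cq^d .$$

The next lemma converts information retained by accurate predictors into calibration error.

**Lemma 3.** *Fix $\gamma,\delta,a>0$, and take constructions as in Section 4.3 with $|J|\ge\delta K$. Suppose that, for large $K$, every recalibrator with $E\|g-h\|^2\le\varepsilon+\gamma$ satisfies*
$$E\kappa(x,x')-E\kappa(x,x'')\ge a. \tag{3}$$
*If $N/M\to0$ as $K\to\infty$, then for every learner there are parameters $\theta$ under which (1), with $B^2=\delta a/256$, holds with probability tending to zero.*

**Theorem 3.** *There is $c=c(\varepsilon)>0$ such that, for $\mathcal P=\mathcal P_{\rm ind}$ or $\mathcal P_{\rm Gau}$ and every integer $d\ge1$,*
$$\liminf_{K\to\infty}\mathcal B_{\mathcal P}(K,K^d,\varepsilon)^2\ge c\,q^d/d .$$
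*The bound holds for marginally calibrated scores with a known law and continuous marginals. In the Gaussian case, $R$ can be nonsingular with off-diagonal entries $O_d(\sqrt{\log K/K})$. The Gaussian bound also holds within $\mathcal P_{\rm mix}$ for any fixed law of $V$, and hence for Student $t$ copulas with any fixed degrees of freedom.*

**Theorem 4.** *Let $\mathcal P$ be the class of all laws. There are $c,C>0$, depending only on $\varepsilon$, such that*
$$\liminf_{K\to\infty}\mathcal B_{\mathcal P}(K,\lceil e^{cK}\rceil,\varepsilon)\ge c,\qquad \lim_{K\to\infty}\mathcal B_{\mathcal P}(K,\lceil e^{CK}\rceil,\varepsilon)=0 .$$
*The lower bound holds for marginally calibrated scores with a known law and continuous marginals, any $cK$ of which are mutually independent.*

## 6 LIMITS OF TRAINABLE CALIBRATION

Training on $(h,y)$ with a calibration penalty is a learner in the sense of Definition 2. Theorems 3 and 4 therefore apply to every choice of error estimator, multiplier and architecture. For a fixed tolerance $B$, define the sample exponent
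$$D_{\mathcal P}(\varepsilon,B)=\inf\{t:\ \mathcal B_{\mathcal P}(K,\lceil K^t\rceil,\varepsilon)\le B\text{ for all large }K\}.$$

**Corollary 1.** *For each of the four classes in Definition 3, as $B\to0$,*
$$D_{\mathcal P}(\varepsilon,B)=\frac{2\log(1/B)}{\log(1/q)}+O_\varepsilon\big(\log\log(1/B)\big).$$
*For the class of all laws, the exponent is infinite for all sufficiently small $B$.*

For small $\varepsilon$, the coefficient of $\log(1/B)$ is about $1/(2\varepsilon)$ under independence and about $1/(\pi^2\varepsilon^2)$ under Gaussian dependence. The table gives the leading-order power of $K$ paid each time $B$ is halved.

| $\varepsilon$ | $\mathcal P_{\rm ind},\ \mathcal P_{\rm fac}$ | $\mathcal P_{\rm Gau},\ \mathcal P_{\rm mix}$ |
|---|---|---|
| 0.10 | 2.7 | 6.5 |
| 0.05 | 6.2 | 27.6 |
| 0.01 | 34.0 | 702 |

The size of the pairwise correlations does not predict the cost. A single strong Gaussian factor stays in the cheaper class, whereas many vanishing correlations force the more expensive rate.

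## 7 CONCLUSION

For fixed error tolerances, a Gaussian copula on the scores alone makes accuracy-preserving canonical calibration possible with polynomially many examples. We have determined the degree of that polynomial to first order as $B\to0$. Removing the copula assumption makes the cost exponential in the number of labels. We leave open the factor $d$ between Theorems 2 and 3, and whether deterministic or computationally efficient recalibrators attain the same bases.

## APPENDIX

### Proof of Lemma 1

Put $F_{jk}(v)=P(h_j\le k/L\mid V=v)$. There are $KL\le K^2$ such functions, and each is monotone in $v$. For $\mathcal P_{\rm fac}$ this is the assumption. For $\mathcal P_{\rm mix}$ each has the form $\Phi(\tau/v)$ with $\tau\in[-\infty,\infty]$.

Given $V=v$, the law $\mu_v$ of $s$ is generated by (2) with thresholds $F_{jk}(v)$. For $\mathcal P_{\rm mix}$, the $a_j$ are chosen to have Gram matrix $R$. Using the same $G$ for two values of $V$ gives
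$$\mathrm{TV}(\mu_v,\mu_{v'})\le\sum_{j,k}|F_{jk}(v)-F_{jk}(v')|=|T(v)-T(v')| .$$
Here $T(v)\in[0,K^2]$ is the sum of the $F_{jk}(v)$ after each decreasing one is replaced by $1-F_{jk}(v)$.

Group the values of $v$ according to $\lfloor KT(v)\rfloor$, and keep one representative per group. This gives a model with at most $K^3+1$ components and error at most $1/K$.

Next round the thresholds to multiples of $K^{-3}$, and round the mixture weights to multiples of $K^{-4}$ that sum to one. Each step costs $O(1/K)$.

For $\mathcal P_{\rm mix}$, also move each $a_j$ to a $K^{-5}$-net of the unit sphere, which has at most $(3K^5)^K$ points. An indicator in (2) can then change only if $\langle a_j,G\rangle$ is within $K^{-3}$ of its threshold or moves by more than $K^{-3}$. This has probability at most $K^{-3}+K^{-4}$, so the total cost is again $O(1/K)$.

The resulting model has $O(K^5)$ numerical parameters, each taking polynomially many values, and $K$ net points. Hence $\log|\mathcal Q|=O(K^5\log K)$. ∎

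### Proof of Lemma 2

Let $\eta(w)=E[y\mid W=w]$. If $\eta$ is almost everywhere $0$ or almost everywhere $1$, the claim is trivial. Otherwise define
$$\eta_t(x)=E\,\eta\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big).$$
For $t>0$ this function is smooth, has bounded derivatives and takes values in $(0,1)$. When $e^{-2t}=\cos\alpha$, we have $E[y\mid X]=\eta_t(X)$.

Let $f_t$ be the projection of $\eta_t$ onto the cone of nondecreasing functions in $L^2(\phi)$, and let $\Gamma(t)=\int f_t^2\phi$. The two infima in the lemma are $Ey-\Gamma(t)$ and $Ey-\Gamma(0)$. The function $\Gamma$ is continuous on $[0,\infty)$. We bound its derivative for $t>0$.

*Step 1: a gradient bound.* Put $k=(e^{2t}-1)^{-1/2}$. Gaussian integration by parts gives
$$\eta_t'(x)=k\,E\big[\xi\,\eta(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)\big].$$
Among $[0,1]$-valued functions of $\xi$ with a given mean $p$, the indicator of a half-line maximizes the absolute covariance with $\xi$. The maximum is $\phi(\Phi^{-1}(p))$. Thus $\Phi^{-1}\circ\eta_t$ is $k$-Lipschitz, which is the Bakry–Ledoux bound.

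*Step 2: projection preserves the bound.* The function $f_t\circ\Phi^{-1}$ is the derivative of the greatest convex minorant of $p\mapsto\int_0^p\eta_t(\Phi^{-1}(u))\,du$ (Groeneboom and Jongbloed, 2010). This primitive is continuously differentiable on $(0,1)$. The minorant is therefore tangent to it at interior contact points, and is affine between them.

Consequently $f_t$ is continuous, equals $\eta_t$ on a closed set, and is constant on each complementary interval. It follows that $\zeta=\Phi^{-1}\circ f_t$ is nondecreasing and $k$-Lipschitz. It also follows that $f_t'\eta_t'=(f_t')^2$ almost everywhere.

*Step 3: differentiation.* The squared norm of the projection onto a closed convex cone has gradient equal to twice the projection. Moreover $\partial_t\eta_t=\eta_t''-x\eta_t'$. Integration by parts gives
$$-\Gamma'(t)=2\int f_t'\eta_t'\,\phi=2\int (f_t')^2\phi\le2k\int\phi(\zeta(x))^2\,\zeta'(x)\,\phi(x)\,dx .$$
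Let $z_0=\zeta(0)$. Since $|x|\ge|\zeta(x)-z_0|/k$, the substitution $z=\zeta(x)$ bounds the last integral by
$$\int\phi(z)^2\,\phi\Big(\frac{z-z_0}{k}\Big)dz\le\int\phi(z)^2\phi(z/k)\,dz=\frac1{2\pi\sqrt{2+k^{-2}}}.$$
The inequality holds because the left side is a centered Gaussian function of $z_0$. Therefore
$$-\Gamma'(t)\le\frac1{\pi\sqrt{e^{4t}-1}}=\frac1{2\pi}\frac{d}{dt}\arccos(e^{-2t}).$$
Integrating from $0$ proves the inequality.

For $y=\mathbf 1\{W>0\}$, the function $\eta_t$ is increasing, so the left side of the lemma is $E\operatorname{Var}(y\mid X)$. This equals $P(W>0,W'<0)$ for two conditionally independent draws $W,W'$ given $X$. They are jointly normal with correlation $\cos\alpha$, so the probability is $\alpha/2\pi$. ∎

### Proof of Theorem 2

For $d$ below any constant depending on $\varepsilon$, we return $g=h$ and enlarge $C$. We may therefore assume $d\ge6$ and $d>1/\varepsilon$. Set
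$$\varepsilon'=\varepsilon-1/d,\qquad\rho=q(\varepsilon'),\qquad\ell=d-5 .$$
Since $\rho\le q+2\pi/d$, we have $\rho^{\ell+1}\le C_1q^d$ for some $C_1=C_1(\varepsilon)$. We may also assume $C_1q^d<1/d$.

*Step 1: passing to the model.* Let $\tau$ be the total variation distance between the selected model $Q$ and the true law of $s$. By Lemma 1 and Theorem 1(a), $\tau\to0$ in probability, uniformly over the class. Condition on $Q$.

Define an *ideal law* by drawing $(Z,G,s)$ from $Q$ and then drawing $y$ from its true conditional law given $s$. That conditional law is chosen arbitrarily off the true support. Draw $X$ as in Section 4.2.

The true and ideal laws of $(s,y,X)$ apply the same kernel to $s$, so their distance is $\tau$. In particular, the risks of any $[0,1]^K$-valued predictor under the two laws differ by at most $\tau$. The same holds for the Bayes risks given $X$. Write $b^*$ for the ideal Bayes risk.

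*Step 2: accuracy.* We claim that, under the ideal law,
$$b^*\le\mathrm{Risk}(s)+\varepsilon'. \tag{4}$$

For erasures, predict $s_j$ when it is visible and $1/2$ otherwise. The risk is $\rho\,\mathrm{Risk}(s)+(1-\rho)/4$, and $(1-\rho)/4=\varepsilon'$.

For Gaussian noise, condition on $Z$. By (2), $s_j$ is a nondecreasing function of the standard normal variable $W_j=\langle a_j,G\rangle$. The summary $X$ determines $\sqrt\rho\,W_j+\sqrt{1-\rho}\,\langle a_j,\xi\rangle$. Lemma 2 with $\alpha=2\pi\varepsilon'$, averaged over $Z$ and $j$, gives (4).

*Step 3: approximation.* Condition on $Z$ under the ideal law, and write $\eta_j=E[y_j\mid s]$.

For erasures, the coordinates of $s$ are independent. Let $\eta_j=\sum_S\eta_{j,S}$ be the orthogonal Hoeffding decomposition. Then $E[y_j\mid X]$ is the sum of the terms for which no coordinate in $S$ is erased. The terms with $|S|\le\ell$ belong to $\mathcal V$. The remaining terms have squared norm
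$$\sum_{|S|>\ell}\rho^{|S|}E\eta_{j,S}^2\le\rho^{\ell+1}.$$

For Gaussian noise, expand $\eta_j$ in Hermite polynomials of $G$. Conditioning on $X$ multiplies the degree-$k$ component by $\rho^{k/2}$. The components above degree $\ell$ therefore again have squared norm at most $\rho^{\ell+1}$.

Clipping cannot increase the risk. In both cases, some clipped predictor with coordinates in $\mathcal V$ has ideal risk at most $b^*+\rho^{\ell+1}$.

*Step 4: learning.* We have $\dim\mathcal V\le K^{d-1}$ and at least $\lfloor K^d/2\rfloor$ regression examples. Apply Theorem 1(b) to each label, average, and use Markov's inequality. Under the true law,
$$\mathrm{Risk}(g)\le b^*+C_1q^d+o_P(1).$$
By (4), and because $C_1q^d<1/d$, this is at most $\mathrm{Risk}(h)+\varepsilon$ with probability tending to one.

Finally, $E[y\mid g]$ is a function of $X$, so its risk is at least $b^*-\tau$. Hence
$$CE(g)^2=\mathrm{Risk}(g)-\mathrm{Risk}(E[y\mid g])\le C_1q^d+o_P(1).$$
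All error terms are uniform over the class. ∎

### Proof of Lemma 3

Draw the $\theta_j$ independently from $N(0,I_M)$. First fix a recalibrator $g$. The joint law of $(x,g)$ does not depend on $\theta$. Put
$$\Delta(\theta)=\mathrm{Risk}(g)-\mathrm{Risk}(h)=E\|h-g\|^2+\frac2K E\langle u,h-g\rangle,$$
$$F(\theta)=CE(g)=\Big(E\big\|E[h\mid g]-g+E[u\mid g]\big\|^2\Big)^{1/2}.$$
The sine function is $1$-Lipschitz, centering reduces the $L^2$ norm, and $E\psi\psi^\top\preceq I/M$. Therefore
$$E\|u^\theta-u^{\tilde\theta}\|^2\le\frac{|\theta-\tilde\theta|^2}{64KM}.$$
So both $\Delta$ and $F$ are $(KM)^{-1/2}$-Lipschitz in $\theta$. Note also that $u$ is odd in $\theta$.

Suppose first that $E\|g-h\|^2>\varepsilon+\gamma$. Then $E_\theta\Delta>\varepsilon+\gamma$, and Theorem 1(c) gives $P_\theta(\Delta\le\varepsilon)\le e^{-\gamma^2KM/2}$.

Otherwise (3) applies. The Gaussian characteristic function gives
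$$E_\theta\big[\sin\langle\theta_j,\psi\rangle\sin\langle\theta_j,\psi'\rangle\big]=\kappa(x,x').$$
Since $u$ is odd in $\theta$, the cross term in $F^2$ averages to zero. Thus
$$E_\theta F^2\ge E_\theta E\|E[u\mid g]\|^2=\frac{|J|}{64K}\big(E\kappa(x,x')-E\kappa(x,x'')\big)\ge\frac{\delta a}{64}.$$
As $\operatorname{Var}_\theta F\le1/(KM)$, we get $E_\theta F\ge3\sqrt{\delta a}/32$ for large $K$. Theorem 1(c) then yields
$$P_\theta\big(F\le\sqrt{\delta a}/16\big)\le e^{-\delta aKM/2048}.$$

In either case, a fixed $g$ satisfies (1) with prior probability at most $e^{-c_1KM}$, where $c_1=c_1(\gamma,\delta,a)>0$.

Now condition on the learner's seed and the $N$ latent inputs, which are independent of $\theta$. The learner has at most $2^{NK}$ possible outputs, one for each label array. Its average success probability is therefore at most $2^{NK}e^{-c_1KM}$, which tends to zero. For each $K$, some $\theta$ has success probability no larger than this average. ∎

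### Proof of Theorem 3

Let $D$ be the smallest even integer with $D>d$ and $D\ge D_0$, where $D_0=D_0(\varepsilon)\ge4$ is sufficiently large. Take $\gamma=\delta=1/D$ and $|J|=\lceil K/D\rceil$. There are $n=K-|J|$ anchors. All limits below are as $K\to\infty$ with $D$ fixed, and are uniform over recalibrators.

*Step 1: the scores.* In each case we construct anchor bits $b_j$ and a unit vector $\omega\in\mathbb R^m$, with $m$ proportional to $K$.

In the independent case, let $x$ consist of independent uniform variables $U_j$ on $[0,1]$. The hard scores are $h_j=1/4+U_j/2$. For the anchors put
$$b_j=\mathbf 1\{U_j>1/2\},\qquad h_j=(1-1/K)b_j+U_j/K .$$
Take $m=n$ and $\omega=(2b-1)/\sqrt n$.

In the Gaussian case, take $m=\lfloor\gamma^6n/C_0\rfloor$ and fix unit vectors $v_j\in\mathbb R^m$ satisfying Theorem 1(d). We can also require $|\langle v_i,v_j\rangle|\le\sqrt{6\log K/m}$ for $i\ne j$. This follows from the spherical tail bound $2e^{-mt^2/2}$ and a union bound.

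Let $x=(G,\xi,V)$ have independent components, with $G\sim N(0,I_m)$ and $\xi\sim N(0,I_K)$. The variable $V$ equals $1$ for a Gaussian copula, and otherwise has the prescribed law. The hard scores are $h_j=1/4+\Phi(V\xi_j)/2$. For the anchors put
$$b_j=\mathbf 1\{\langle v_j,G\rangle>0\},\qquad W_j=\sqrt{1-1/K}\,\langle v_j,G\rangle+\xi_j/\sqrt K,\qquad h_j=\Phi(KVW_j).$$
Take $\omega=G/|G|$. The resulting correlation matrix is nonsingular and has the stated off-diagonal bound.

In both cases the marginals are continuous, each hard score is independent of $\omega$, and $\max_jE|h_j-b_j|\to0$ over the anchors.

Use primes for quantities computed from $x'$, and let $r=\langle\omega,\omega'\rangle$. Let $\Lambda:[-1,1]\to[0,1/2]$ be the inverse of the function $q(\cdot)$. Thus $\Lambda(r)$ is $(1-r)/4$ or $\arccos(r)/2\pi$. Almost surely,
$$\frac1{2n}\sum_{j\notin J}\mathbf 1\{b_j\ne b_j'\}\ge\Lambda(r)-\gamma. \tag{5}$$
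This follows by direct calculation in the first case and from Theorem 1(d) in the second.

*Step 2: accurate predictors retain overlap.* For every recalibrator,
$$E\|g-h\|^2\ge\frac1K\sum_{j\notin J}E\operatorname{Var}(h_j\mid g)=\frac1{2K}\sum_{j\notin J}E(h_j-h_j')^2\ge\frac1{2K}\sum_{j\notin J}P(b_j\ne b_j')-o(1). \tag{6}$$
Suppose $E\|g-h\|^2\le\varepsilon+\gamma$. By (5) and (6), for large $K$,
$$E\Lambda(r)\le\frac{\varepsilon+1/D}{1-1/D}+\frac1D+o(1)\le\varepsilon+\frac3D=:\bar\varepsilon .$$
We take $D_0$ large enough that $\bar\varepsilon<1/4$.

Let $H(t)=\max(q(t),0)^D$ on $[0,1/2]$. We claim that $H$ lies above its tangent at $\bar\varepsilon$. For $q(t)=1-4t$, this holds by convexity.

For the cosine, $H$ is concave up to the point where $(D-1)\tan^2(2\pi t)=1$, and convex afterwards. For large $D_0$, the point $\bar\varepsilon$ is in the convex part. The value of the tangent at zero is
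$$\cos^D(2\pi\bar\varepsilon)\big(1+2\pi\bar\varepsilon D\tan(2\pi\bar\varepsilon)\big),$$
which is at most $1=H(0)$ for large $D_0$. The tangent thus lies below $H$ on the convex part and at both ends of the concave part. This proves the claim.

Since $D$ is even and the tangent has negative slope,
$$Er^D\ge EH(\Lambda(r))\ge H(\bar\varepsilon)\ge(q-6\pi/D)^D\ge c_2q^D, \tag{7}$$
where $c_2=c_2(\varepsilon)>0$ and $D_0$ is large.

*Step 3: the features.* For each $D$-element set $S\subseteq\{1,\dots,m\}$, put $\psi_S=\sqrt{D!}\prod_{i\in S}\omega_i$. Then $M=\binom mD$, so $K^d/M\to0$.

We have $|\psi|^2\le|\omega|^{2D}=1$. The law of $\omega$ is invariant under sign changes and permutations, so the coordinates of $\psi$ are orthogonal and have equal second moments. Hence $E\psi\psi^\top\preceq I/M$.

The difference between $r^D$ and $\langle\psi,\psi'\rangle$ consists of the terms with a repeated index. Since $\sum_i|\omega_i\omega_i'|\le1$,
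$$\big|\langle\psi,\psi'\rangle-r^D\big|\le\binom D2\sum_i\omega_i^2\omega_i'^2\le\binom D2\max_i\omega_i^2 .$$
The right side tends to zero in mean. The same estimate with $\omega'=\omega$ gives $|\psi|^2\to1$ in mean. Therefore
$$E\kappa(x,x')=e^{-1}E\sinh(r^D)+o(1)\ge e^{-1}Er^D-o(1).$$
For an independent pair, the squared overlap has mean $1/m$, so $E\kappa(x,x'')\to0$.

By (7), condition (3) holds with $a=c_2q^D/3$. Lemma 3 gives the lower bound $c_2q^D/(768D)$ on the squared error. Since $D\le d+D_0+2$, this is at least $cq^d/d$. The law of $h$ is fixed throughout, so revealing it does not affect the argument. ∎

### Proof of Theorem 4

For the upper bound, round the scores to multiples of $1/L$ with $L=\lceil4/\varepsilon\rceil$. This raises the risk by at most $\varepsilon/2$. Apply Theorem 1(b) to the space of all functions of the rounded scores, which has dimension $(L+1)^K$. If $C>\log(L+1)$, the excess over the Bayes risk given the rounded scores tends to zero in probability. As in Step 4 of the proof of Theorem 2, this excess also bounds $CE(g)^2$.

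For the lower bound, fix $\beta\in(2\varepsilon,1/2)$ and choose $\delta,\gamma>0$ with $\varepsilon+\gamma<(1-\delta)\beta/2$. Let $|J|=\lceil\delta K\rceil$ and $n=K-|J|$. Write $H_2$ for binary entropy in bits, and choose $\lambda>0$ and $\sigma\in(0,1/2)$ with
$$H_2(\sigma)<\lambda<1-H_2(\beta).$$

Take a uniformly random $\lfloor\lambda n\rfloor\times n$ matrix over $\mathbb F_2$. The probability that a nonzero combination of its rows has weight below $\beta n$ is at most $2^{(\lambda+H_2(\beta)-1)n}$. The probability that a nonempty set of at most $\sigma n$ columns sums to zero is at most $2^{(H_2(\sigma)-\lambda)n+1}$. Both tend to zero, so we can fix a matrix for which neither event occurs.

Its row space is a code with $M=2^{\lfloor\lambda n\rfloor}$ words and distance at least $\beta n$. Any $\sigma n$ coordinates of a uniform codeword $b$ are independent.

Let $x=(b,U)$, where $U$ is a vector of independent uniform variables, independent of $b$. Put $h_j=(1-1/K)b_j+U_j/K$ for the anchors and $h_j=1/4+U_j/2$ for the hard labels. The marginals are continuous, and any $\sigma n$ scores are independent.

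Let $\psi$ be the standard basis vector of $\mathbb R^M$ indexed by $b$. Then
$$E\psi\psi^\top=I/M,\qquad\kappa(x,x')=e^{-1}\sinh(1)\,\mathbf 1\{b=b'\}.$$
Inequality (6) remains valid for these scores, and gives
$$E\|g-h\|^2\ge\tfrac12(1-\delta)\beta\,P(b\ne b')-o(1).$$
Hence $E\|g-h\|^2\le\varepsilon+\gamma$ forces $P(b=b')$ to stay above a positive constant depending only on $\varepsilon$. Also $E\kappa(x,x'')\le1/M$. Thus (3) holds with a constant $a>0$, and Lemma 3 applies to $N=\lceil e^{cK}\rceil$ for small enough $c$. ∎

### Proof of Corollary 1

The quantity $\mathcal B_{\mathcal P}$ is nonincreasing in $N$ and nondecreasing in $\mathcal P$. Theorem 2 gives $D_{\mathcal P}\le d$ whenever $Cq^d<B^2$. Theorem 3 gives $D_{\mathcal P}\ge d$ whenever $cq^d/d>B^2$. Solving these two inequalities for $d$ proves the formula. The last assertion follows from Theorem 4. ∎
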